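# The Best-Laid Models of Mice: Training Frequency Estimators Inside the Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cutoff-Median Sketch answers all queries for light elements with a single number fitted to the stream. We ask whether an arbitrary model can be fitted in its place, using little more memory than the model itself occupies.

For absolute and weighted error, we show that two passes over an insertion-only stream and $\tilde O(d)$ bits suffice to compete with any class of $2^d$ models. Such a guarantee was previously known for histograms. Deletions change the answer. For small models and $N$ distinct elements, the optimal space for $p$ passes is $N^{1/(p+1)}$ for absolute error and $N^{1/(2p+1)}$ for weighted error, up to logarithmic factors. For relative error, even competing with two constants requires nearly linear space.

## 1 Introduction

Learning-based frequency estimators use a model to separate the frequent elements of a stream (**elephants**) from the rest (**mice**) [15]. Servan-Schreiber, Wagner, Indyk and Kraska [23] observed that the mice need not be sketched at all. Their Cutoff-Median Sketch counts the predicted elephants exactly and gives every other element the median frequency of a small sample. They evaluate it by absolute, weighted and relative error over the elements that occur.

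This algorithm contains two learned objects. One is a neural network, trained offline on earlier data. The other is the median, a one-parameter model trained on the stream itself. It is natural to ask how much of the training can move into the stream. *Can a small-space algorithm compete with the best model in an arbitrary class, chosen in hindsight?*

Sampling alone is not enough. Suppose there are $N$ mice of frequency 1 and $\sqrt N$ elephants of frequency $\sqrt N$. A model that mistakes just $\sqrt N$ mice for elephants has error comparable to the stream length. A small sample of distinct elements misses these mice, and so does a small sample of stream positions.

Our approach is to learn a *cap*, a ceiling on the prediction for each element. The cap is high enough to leave the best model almost intact. It is also low enough that one small sample measures the error of every capped model.

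**Contributions.** Table 1 summarizes our results for the three metrics. The two main ones concern absolute and weighted error.

1. Without deletions, two passes and $\tilde O(d)$ bits suffice for every class of $2^d$ models (Theorem 4.2).
2. With deletions, we find the optimal exponent of $N$ for every number of passes (Theorems 4.3 and 5.1). In particular, training models of $\log^2N$ bits in polylogarithmic space takes $\Theta(\log N/\log\log N)$ passes.

| Setting | Absolute | Weighted | Relative |
|---|---|---|---|
| One pass, with or without deletions | $\sqrt{dN}$ | $d^{2/3}N^{1/3}$ | $N$ |
| Two or more passes, no deletions | $d$ | $d$ | $N$ |
| $p$ passes, with deletions | $d(N/d)^{1/(p+1)}$ | $d(N/d)^{1/(2p+1)}$ | $N$ |

Table 1: Space needed to compete with $2^d$ models at constant accuracy, up to logarithmic and $\mathrm{poly}(p)$ factors. All entries are tight, except that for $p\ge2$ the first two in the last row are proved tight only for $d=\Theta(p\log N)$ up to polylogarithmic $d$.

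**Limitations.** Our algorithms enumerate the class, so their time is exponential in $d$, and we report no experiments. The output is a capped model, which need not belong to the class. The lower bound for deletions uses a non-explicit class. As in [21, 2], it applies to algorithms that work on streams of every length. These include all linear sketches, but the assumption is known to matter for some problems [18].

## 2 Related Work

**Learning-based algorithms.** The algorithms of [15, 23, 1] take a trained oracle as given. Du *et al.* [13] study how to train it offline, and Bertsimas and Digalakis [7] train on a prefix of the stream.

The closest work is that of Chen, Indyk and Wagner [10], who study our problem for absolute error and $k$-piece histograms. They show that a purely multiplicative guarantee requires linear space. With additive error, they obtain $\tilde O(k\sqrt N)$ space in one pass, an $\Omega(\sqrt N)$ one-pass lower bound, and $\tilde O(k)$ space in two passes, even with deletions. Their two-pass algorithm partitions the line into intervals. We show that its guarantee extends to all classes without deletions and fails to extend with them. We also close their one-pass gap at $\tilde\Theta(\sqrt{kN})$.

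**Traditional algorithms and lower bounds.** Our cap combines the promotion and demotion accounting of Winnow [22] with a leave-one-out argument [14]. Shrinking a problem by repeated sampling goes back to Clarkson [11]. Lemma A.1 is a version of the reduction from turnstile algorithms to linear sketches [21, 2]. We use Hellinger distance as in [5], and its translation-invariant Hilbert structure as in [4]. The obstacle for relative error is the one that makes negative moments hard [8].

## 3 Preliminaries

### 3.1 Notation

A stream over $[U]$ has final integer frequencies $f_x\ge0$, at most $N$ of them nonzero. A *turnstile* stream may contain deletions. We write $\wedge$ and $\vee$ for pointwise minimum and maximum. Logarithms are binary.

A *model class* $\mathcal H$ is a set of at most $2^d$ functions $[U]\to\mathbb R_{\ge0}$, each of which can be evaluated from its $d$-bit name. Examples are quantized networks, decision trees, and a cutoff table with a default value.

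### 3.2 Estimation Error

For an estimator $g$, let
$$L(g):=\sum_{x:f_x>0}f_x^\alpha\,|g(x)-f_x|.$$
Up to normalization, $\alpha=0,1,-1$ give the absolute, weighted and relative errors of [23]. Let $F:=L(0)$. The algorithm is given $N$ and a bound $M\ge F$. It **trains $\mathcal H$ to accuracy $\epsilon$** if, with probability $9/10$, its final memory state determines an estimator $g$ with
$$L(g)\le\min_{h\in\mathcal H}L(h)+\epsilon M.$$

Until Proposition 5.3 we take $\alpha\in\{0,1\}$. If $M$ is unknown, one can try all powers of two in parallel and select one by estimating $F$. The notation $\tilde O$ hides $\mathrm{poly}(p,1/\epsilon,\log(UM))$. In upper bounds we assume $d\le N\le U$, $p\le\log N$ and $1/U\le\epsilon\le1/2$, and it suffices to reach accuracy $O(\epsilon)$.

Define the *mass* and the *overlap* of $g$ by
$$A(g):=\sum_{x:f_x>0}f_x^\alpha g(x),\qquad B(g):=\sum_{x:f_x>0}f_x^\alpha\min(g(x),f_x).$$
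Then $L=F+A-2B$ and $A\le L+M$. We may assume that models are bounded by $M$ and that $0\in\mathcal H$. The best model $h^*$ then satisfies $L(h^*)\le M$ and $A(h^*)\le2M$.

### 3.3 Sampling & Selection

**Samplers.** Fix $q\in\{0,1,2\}$ and an integer vector $v$ whose length and entries are $\mathrm{poly}(UM)$. Linear sketches of $\mathrm{poly}(1/\delta,\log(UM))$ bits can do the following [3, 20, 17, 16]:

- Estimate $F_q(v):=\sum_{v_x\ne0}|v_x|^q$ within a factor $1\pm\delta$.
- Sample a nonzero coordinate $x$ with probability $(1\pm\delta)|v_x|^q/F_q(v)$, and estimate $v_x$ within a factor $1\pm\delta$.

Failure probabilities and additive sampling errors are $(UM)^{-C}$ for any desired constant $C$, which is negligible below.

**Overlaps.** Let $\mu_f(x):=f_x^{\alpha+1}/F$. Then $B(g)=F\cdot\mathbb E_{x\sim\mu_f}\min(1,g(x)/f_x)$. By Hoeffding's inequality, $O(D/\delta^2)$ samples give estimates with $|\hat B-B|\le\delta M$ on any family of $2^D$ functions independent of the samples, with probability $0.99$.

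**Tail bound.** Let $X$ be a sum of $\ell$-wise independent variables in $[0,1]$, with $\mathbb EX=\nu$ and $\ell\ge4$ even. Bellare and Rompel [6] show that $\Pr[|X-\nu|\ge a]\le8((\ell\nu+\ell^2)/a^2)^{\ell/2}$. Hence, for $0<\delta\le1$,
$$\Pr\big[|X-\nu|\ge\delta\nu+2\ell/\delta\big]\le8\cdot2^{-\ell}.\tag{1}$$

**Selection.** Suppose $|\hat A-A|\le\epsilon A+O(\epsilon M)$ and $|\hat B-B|\le\epsilon M$ on a family containing some $g^*$ with $L(g^*)=O(M)$. Since $A\le L+M$, the minimizer $\hat g$ of $\hat A-2\hat B$ satisfies $(1-\epsilon)L(\hat g)\le(1+\epsilon)L(g^*)+O(\epsilon M)$. Thus
$$L(\hat g)\le L(g^*)+O(\epsilon M).\tag{2}$$

## 4 The Capped-Model Sketch

Section 4.1 gives an overview, Section 4.2 constructs the cap, and Sections 4.3 and 4.4 present and analyze the algorithm. Section 4.5 adds deletions.

### 4.1 Overview

Overlaps are easy to estimate, so the difficulty lies in the masses. If every model lay below a known function $c$ of mass $\tilde O(M)$, sampling in proportion to $c$ would estimate all of them.

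No such function is known in advance, so we build one during the second pass. Arriving elements push the cap down, while samples from the first pass hold it up. Because the cap never rises, an element dropped from the sample is never needed again.

### 4.2 Streaming construction of the cap

A *token* is a distinct element when $\alpha=0$ and a stream position when $\alpha=1$. There are at most $M$ tokens. Writing $g(z)$ for the value of $g$ at the element of token $z$, we have $A(g)=\sum_zg(z)$.

Let $\Lambda:=\lfloor\log M\rfloor+1$. A *cell* is a pair $(x,j)$ with $x\in[U]$ and $0\le j<\Lambda$. Model $h$ *claims* this cell if $h(x)\ge2^j$. Models carry weights, and the *score* of a cell is the total weight of the models that claim it.

The construction takes $n$ sample cells. Let $\rho:=d/M$. A hash function *marks* each token–level pair $(z,j)$ with probability $\min(1,\rho2^j)$. The marks are $\ell$-wise independent, where $\ell=\Theta(n\log M)$.

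**Algorithm 1: Cap Construction**

```
Start: give each model weight 2^(-d), declare all cells open, and Settle.

Procedure Settle
    while some unused sample has score at most 1 do
        use such a sample whose cell is lexicographically first
        double the weights of the models claiming it       // promotion
    permanently close every cell whose score is at most 1

On arrival of token z with element x
    for j = 0, ..., Λ-1 do
        if (z,j) is marked and unrecorded, and (x,j) is open then
            record (z,j) together with x
            halve the weights of the models claiming (x,j) // demotion
            Settle

Cap: c(x) := 2^(number of open cells of x)
```

Repeated samples count as separate copies. Only the samples, the hash function and the ordered records are stored. To decide whether a cell is open, we replay the records and compute each score by enumerating $\mathcal H$.

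**Lemma 4.1** (cap construction). *Fix an insertion-only stream and a distribution $\mu$ on $[U]$. Draw the $n$ sample cells independently, each with element from $\mu$ and a uniform level. Then:*

1. *There are at most $2n+2$ records.*
2. *The final cap satisfies $\mathbb E\,\mu\{x:c(x)<h^*(x)\}\le\Lambda\,(5d+\log(n+2))/(n+1)$.*
3. *With probability $0.99$, after every arrival, $\sum_{z\text{ seen}}\min(1,\rho c(z))=O(\ell+d)$.*

Part 2 says that the cap rarely cuts the best model, and part 3 says that sampling under it is cheap. The proof is in Appendix A.1.

### 4.3 Our Algorithm

Choose $n=\tilde O(d)$ so that the bound in part 2 is at most $\epsilon/100$. Let $\ell'=\Theta(d+\log M)$ and $\lambda:=\ell'/(\epsilon^2M)\ge\rho$. A separate $\ell'$-wise independent hash function gives each token a uniform value $u(z)\in[0,1]$. (Rounding the parameters to powers of two makes finite precision exact.)

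**Algorithm 2: Capped-Model Sketch**

1. **First pass.** Draw $n$ elements from a distribution $\mu$ within total variation $\epsilon$ of $\mu_f$, and give them uniform levels. Independently, draw samples for estimating $2^d$ overlaps within $\epsilon M$.
2. **Second pass.** Run Algorithm 1. With $\pi_z:=\min(1,\lambda c(z))$, maintain $Z:=\{z\text{ seen}:u(z)\le\pi_z\}$, evicting tokens as the cap falls.
3. **Output.** With the final cap, set $\hat A(g):=\sum_{z\in Z}g(z)/\pi_z$. Return the minimizer of $\hat A-2\hat B$ over $\{h\wedge c:h\in\mathcal H\}$.

### 4.4 Analysis in the insertion-only case

**Theorem 4.2.** *For absolute or weighted error, every class of $2^d$ models can be trained to accuracy $\epsilon$ with two passes over an insertion-only stream and $\tilde O(d)$ bits.*

*Proof.* Condition on the run of Algorithm 1, which is independent of $u$ and of the overlap samples. By Lemma 4.1 and Markov's inequality, with probability $0.98$ part 3 holds and $\mu_f\{c<h^*\}\le2\epsilon$.

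*Space.* After every arrival, $\mathbb E|Z|=\sum_{z\text{ seen}}\pi_z\le(\lambda/\rho)\cdot O(\ell+d)=\tilde O(d)$. By (1) and a union bound over at most $M$ arrivals, $|Z|=\tilde O(d)$ throughout with probability $0.99$. The samplers, hash functions and records take $\tilde O(d)$ bits. So does replay, since every score is a dyadic rational of $O(n+d)$ bits.

*The capped best model.* Consider $x$ with $c(x)<h^*(x)$. If $c(x)\ge f_x$, capping reduces the error at $x$. Otherwise the capped error at $x$ is at most $f_x^{\alpha+1}$. Therefore
$$L(h^*\wedge c)\le L(h^*)+F\cdot\mu_f\{c<h^*\}\le L(h^*)+2\epsilon M.$$

*Masses.* Fix $g=h\wedge c$. Tokens with $\pi_z=1$ contribute to $\hat A(g)$ exactly. Every other token contributes an unbiased term in $[0,1/\lambda]$. By (1) and a union bound over $\mathcal H$, with probability $0.99$ all such $g$ satisfy
$$|\hat A(g)-A(g)|\le\epsilon A(g)+\frac{2\ell'}{\epsilon\lambda}=\epsilon A(g)+2\epsilon M.$$
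Now apply (2) with $g^*=h^*\wedge c$. □

Linear dependence on $d$ is necessary. If $\mathcal H=\{1,3\}^{[d]}$ and $f\in\mathcal H$, the final state reveals all but an $O(\epsilon)$ fraction of $d$ arbitrary bits.

On Zipfian streams, $f_i\approx N/i$, the absolute error has $F=O(N\log N)$. Replacing $\epsilon$ by $\epsilon/\log N$ then brings the *mean* absolute error within $O(\epsilon)$ of that of the best model, still in $\tilde O(d)$ bits.

### 4.5 Streams with deletions

Algorithm 1 cannot tolerate deletions, because elements that later disappear may already have lowered the cap. We instead lower the cap once per pass.

**Theorem 4.3.** *For $\alpha\in\{0,1\}$, every class of $2^d$ models can be trained to accuracy $\epsilon$ with $p$ passes over a turnstile stream and*
$$\tilde O\Big(d\,(N/d)^{\frac1{(\alpha+1)p+1}}\Big)$$
*bits. Each pass computes a linear sketch.*

The proof is in Appendix A.2.

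## 5 Lower Bounds

Here an algorithm with $S\ge1$ bits is a distribution over deterministic machines with $2^S$ states. Each machine has a transition table for each pass and an estimator for each final state. Random bits and knowledge of $\mathcal H$ are thus free. The accuracy is $\epsilon=1/20$ throughout.

**Theorem 5.1** (deletions). *For $\alpha\in\{0,1\}$ and all $p$ and $N$, there is a class with $d=O(p\log N)$ and $U,M\le\mathrm{poly}(N)$ for which every $p$-pass turnstile training algorithm needs*
$$S=\Omega\Big(p^{-3}N^{\frac1{(\alpha+1)p+1}}\Big).$$
*This holds even if some model has zero error and no count is ever negative.*

The hard input has $p+1$ populations of mice, each much smaller than the one before. Each population occupies one of many pseudorandom sets. Until the algorithm knows which set a population occupies, that population masks all the smaller ones. A pass therefore uncovers only one population, and the last remains confused with the elephants.

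**Theorem 5.2** (one pass). *For $\alpha\in\{0,1\}$, large $N$ and $\log N\le d\le N$, let $r:=\lfloor d/\log N\rfloor$. There is a class of at most $2^d$ histograms, each with at most $2r+1$ pieces, for which one-pass training needs $S=\Omega(r(N/r)^{1/(\alpha+2)})$, even without deletions.*

**Proposition 5.3** (relative error). *For $\alpha=-1$ and $M=N$, training the two constant models $1$ and $10N$ in $p$ passes needs $S=\Omega(N/(p\log N))$, even without deletions.*

The proofs are in Appendices A.3–A.5.

## A Deferred Proofs

### A.1 The Cap: Proof of Lemma 4.1

Scores are nonincreasing in $j$, so the open cells of $x$ form an initial segment of the levels. Hence
$$c(x)=1+\sum_{j:(x,j)\text{ open}}2^j,$$
and $c(x)<h^*(x)$ implies that $h^*$ claims a closed cell of $x$.

**Part 1.** The total weight starts at most 1. There are at most $n$ promotions, and each adds at most 1. After Settle every open cell has score above 1, so each demotion removes more than $1/2$. There are therefore at most $2n+2$ demotions.

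**Part 2.** Let $b$ count the marked pairs $(z,j)$ with $h^*(z)\ge2^j$. Then $\mathbb Eb\le2\rho A(h^*)\le4d$.

Fix the marks, draw $n+1$ sample cells, and consider the *full run* on all of them. Let $a$ count its promotions on cells claimed by $h^*$. The final weight of $h^*$ is at least $2^{a-b-d}$ and at most $n+2$, so
$$a\le b+d+\log(n+2).$$

Call a sample *bad* if $h^*$ claims its cell and that cell is eventually closed in the run on the other $n$ samples. We claim that the full run uses every copy of a bad sample's cell. A run depends only on the multiset of samples, and the two runs agree until the full run uses the last copy of this cell. If it never did so, they would agree throughout. The full run would then close a cell that still has an unused sample, which Settle does not allow.

So at most $a$ samples are bad. By symmetry, the last sample is bad with probability at most $(5d+\log(n+2))/(n+1)$. Now let $c$ be the cap built from the first $n$ samples. Given $c$, the last sample is bad with probability at least $\mu\{c<h^*\}/\Lambda$. Comparing the two bounds proves part 2.

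**Part 3.** Fix the samples. A stream prefix and a candidate list of records determine a set of pairs $(z,j)$: those with $z$ in the prefix whose cell is open after replaying the list. There are at most $M(M\Lambda+1)^{2n+2}$ such sets. By (1) with $\delta=1/2$, with probability $0.99$ each of them satisfies $\nu\le2X+8\ell$, where $X$ is its number of marked pairs and $\nu=\mathbb EX$.

For the actual prefix and list, every marked pair in the set has been recorded, because cells never reopen. Hence $X\le2n+2$, and
$$\sum_{z\text{ seen}}\min(1,\rho c(z))\le\rho M+\nu=O(d+\ell).\qquad\square$$

### A.2 Deletions: Proof of Theorem 4.3

Set
$$t:=(N/d)^{\frac1{(\alpha+1)p+1}},\quad\kappa:=\Big(\frac M{dt}\Big)^{\frac1{\alpha+1}},\quad\theta_i:=Mt^{p-i},\quad\delta:=\frac\epsilon p,\quad r:=\Big\lceil\frac2\delta\Big\rceil.$$

**Elephants.** In the first pass, estimate every frequency within $\epsilon\kappa$. This takes $\tilde O(dt)$ bits, using Count-Min [12] for $\alpha=0$ and Count-Sketch [9] for $\alpha=1$. Let $E$ consist of the elements whose estimate is at least $\kappa$. We answer these with their estimates. Each has $f_x\ge\kappa/2$, so their total error is at most $2\epsilon M$.

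All other elements have $f_x\le2\kappa$. Replace every model by zero on $E$ and truncate it at $2\kappa$ elsewhere. This increases neither its mass nor its error outside $E$. All functions that vanish on $E$ have the same error there. It therefore suffices to find one that competes with the modified $h^*$, which has $A(h^*)\le2M$ and $L(h^*)\le2M$.

**Invariant.** We construct caps $c_0\ge\dots\ge c_{p-1}$ with $A(c_i)\le9r\theta_i$. Take $c_0\equiv2\kappa$. Then $A(c_0)\le2\theta_0$, where for $\alpha=1$ we use $\sum_xf_x\le\sqrt{NM}$.

Every function considered below is a min–max formula in $c_0$ and $O(pr)$ models, and there are $2^{O(prd)}$ such formulas. So $\tilde O(d)$ independent samples from the first pass estimate all their overlaps within $\delta M$.

**Estimating masses in pass $i$.** Let $\bar c:=\lceil c_{i-1}\rceil$, so that $A(\bar c)\le A(c_{i-1})+M\le10rt\theta_i$. We estimate $A(\bar c)$ and sample elements of the support in proportion to $\bar c(x)f_x^\alpha$. For $\alpha=1$, apply the $q=1$ sketches to the vector $(\bar c(x)f_x)_x$. For $\alpha=0$, apply the $q=0$ sketches to the vector that repeats $f_x$ exactly $\bar c(x)$ times.

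Let $\hat A(g)$ be the estimate of $A(\bar c)$ times the sample mean of $g/\bar c$. Take $O((d+\log p)rt/\epsilon^2)$ samples, with accuracy a small multiple of $\epsilon$. By (1), with probability $1-1/(100p)$,
$$|\hat A(g)-A(g)|\le\epsilon\,(A(g)+\theta_i)\quad\text{for all }g=h\wedge c_{i-1}.\tag{3}$$

**Lowering the cap after pass $i<p$.** Let $V$ consist of the functions $h\wedge c_{i-1}$ with $\hat A\le4\theta_i$. By (3), $V$ contains $v^*:=h^*\wedge c_{i-1}$, and all its members have mass at most $9\theta_i$.

Start with $g=0$. While some $v\in V$ has $\hat B(g\vee v)>\hat B(g)+\delta M$, replace $g$ by $g\vee v$. Since $0\le B\le M$, this stops within $r$ steps. Setting $c_i:=g$ preserves the invariant. Moreover $v^*\wedge c_i=h^*\wedge c_i$, and
$$B(v^*)-B(v^*\wedge c_i)=B(v^*\vee c_i)-B(c_i)\le3\delta M.$$

**Output.** Capping never increases mass, so summing the last inequality gives $L(h^*\wedge c_{p-1})\le L(h^*)+6\epsilon M$. Since $\theta_p=M$, the estimates (3) from the last pass meet the hypothesis of (2). Each pass uses $\tilde O(dt)$ bits. Keeping the linear counters modulo a large enough $\mathrm{poly}(UM)$ makes the stream length irrelevant. □

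### A.3 Lower Bound with Deletions: Proof of Theorem 5.1

We use a standard fact. If $X_1,\dots,X_n$ are independent and $Z$ takes at most $2^s$ values, then $\sum_iI(X_i;Z)\le s$. By Pinsker's inequality,
$$\frac1n\sum_i\mathrm{TV}\big((X_i,Z),\,X_i\otimes Z\big)\le\sqrt{s/n}.\tag{4}$$

**Lemma A.1.** *For each $f$ in a finite set of nonnegative vectors, there is a random stream with final vector $f$ and no negative counts such that every deterministic machine has transcripts $\tau_0=\emptyset,\tau_1,\dots,\tau_p$ with these properties:*

- *Each $\tau_j$ extends $\tau_{j-1}$ by one of at most $2^S$ symbols, and $\tau_p$ determines the output.*
- *For each value of $\tau_{j-1}$ there is a homomorphism $b:\mathbb Z^U\to\Gamma$, with $\Gamma$ abelian and $|\Gamma|\le2^{pS}$, such that the unconditional probability of each extension $\tau_j$ depends on $f$ only through $b(f)$.*

*Proof.* Let $\Omega$ be the disjoint union of the state sets of all the finitely many transition tables. Streams act on $\Omega$ from the right. Among streams with net vector zero, choose $e$ whose image $X$ is smallest.

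For any stream $\sigma$, the stream $\sigma e$ permutes $X$. Otherwise, with $\bar\sigma$ the negation of $\sigma$, the zero stream $e\sigma e\bar\sigma$ would have a smaller image. These permutations are closed under composition, so they form a group $G$. Let $G_f$ consist of those arising from streams $\sigma$ with net vector $f$.

We have $G_fG_{f'}\subseteq G_{f+f'}$ for all $f,f'\in\mathbb Z^U$. Hence all $G_f$ have the same size, and $G_f=\pi G_0=G_0\pi$ for $\pi\in G_f$. So $G_0$ is a normal subgroup, and $f\mapsto G_f$ is a homomorphism onto $G/G_0$.

Given $f$, draw $\pi\in G_f$ uniformly and take a corresponding $\sigma$. Use the stream $J\,e\,\sigma e\,\bar J$, where the fixed stream $J$ inserts enough copies of every element to keep all counts nonnegative. In pass $j$, the prefix $Je$ brings the machine to a state $v_j\in X$ determined by $v_1\pi,\dots,v_{j-1}\pi$. Define $\tau_j:=(v_1\pi,\dots,v_j\pi)$.

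Fix $\tau_{j-1}$, and let $K\le G$ be the pointwise stabilizer of $v_1,\dots,v_j$. Every orbit has at most $2^S$ states, so $K$ has index at most $2^{pS}$. The permutations producing a given $\tau_j$, if there are any, form a coset $K\pi'$. This coset meets $G_f$ in $|K\cap G_0|$ elements if $G_f\subseteq G_0K\pi'$, and in none otherwise. Take $\Gamma:=G/G_0K$. □

**Pseudorandom lists.** Let $N$ be large, and set $\eta:=N^{-3}$, $R:=N^8$, $U:=N^{11}$ and $Q:=N^{30}$. Consider a homomorphism $b:\mathbb Z^U\to\Gamma$ with $|\Gamma|\le2^N$, and write $b(x)$ for the image of the $x$th unit vector. For a tuple $\mathbf x$ of at most $N$ elements, let $P$ be the law of $\sum_i\xi_ib(x_i)$, where the $\xi_i$ are independent fair bits. The squared Hellinger distance between $P$ and its shift by $v$ is
$$D_{\mathbf x}(v):=1-\sum_{z\in\Gamma}\sqrt{P(z)P(z+v)}.$$

**Lemma A.2.** *There are $Q$ lists, each of $R$ elements of $[U]$, such that:*

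1. *Two independent draws from one uniformly chosen list are within total variation $\eta$ of a uniform pair.*
2. *For every $b$, all but an $\eta$ fraction of the lists have the following property. For every $\mathbf x$, the mean of $D_{\mathbf x}(b(y))$ over $y\in[U]$ exceeds its mean over the list by at most $\eta$.*

*Proof.* Choose all entries independently and uniformly. The law in part 1 is an average of $Q$ independent probability vectors on $U^2$ points, whose expectation is within $1/R$ of uniform. By Cauchy–Schwarz, its expected distance from uniform is at most $1/R+U/\sqrt Q=o(\eta)$. So part 1 holds with probability $1-o(1)$.

For part 2, fix $b$. By Hoeffding's inequality, a list fails with probability at most $U^{N+1}e^{-2\eta^2R}\le\eta/2$. So more than $\eta Q$ lists fail with probability at most $e^{-\eta^2Q/2}=e^{-N^{24}/2}$. Up to isomorphism there are at most $2^{N(U+2)}$ choices of $b$, and a union bound applies. □

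Fix these lists. A *batch of size $n$* consists of a uniformly chosen list, $n$ independent draws $x_i$ from it, and $n$ independent fair bits $\xi_i$. Its *vector* has one occurrence of $x_i$ for each $i$ with $\xi_i=1$.

**Lemma A.3** (masking). *Let $|\Gamma|\le2^s\le2^N$. Let $u$ be the vector of a batch of size $n\le N$. Let $W$ be a collection of further independent batches, with total size $n'\le N$ and total vector $w$. If $w'$ is an independent copy of $w$, then*
$$\mathrm{TV}\big((b(u+w),W),\,(b(u+w'),W)\big)=O\Big(\sqrt{n's/n+1/N}\Big).$$

*Proof.* Let $\mathbf x$ be the draws of the first batch. Extend this batch by one more draw $y$ from its list and one more bit. Given the draws, the informations that the sum under $b$ carries about the $n+1$ bits add up to at most $s$. The information about a fair bit is at least the squared Hellinger distance between the two conditional laws [5]. By symmetry, $\mathbb ED_{\mathbf x}(b(y))\le s/(n+1)$. Lemma A.2(2) transfers this to uniform $y$:
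$$\mathbb E_{\mathbf x}\,\mathbb E_{y\in[U]}D_{\mathbf x}(b(y))\le s/n+2\eta.\tag{5}$$

Fix $\mathbf x$. By Parseval's identity for $\sqrt P$, the function $D_{\mathbf x}$ is a convex combination of the functions $1-\mathrm{Re}\,\chi$, where $\chi$ ranges over the characters of $\Gamma$.

Fix $\chi$, and write $\chi(b(y))=e^{\mathrm i\phi(y)}$ with $|\phi(y)|\le\pi$. Let $\Phi:=\sum_i\xi_i\phi(y_i)$, summed over the draws of $W$, and let $\Phi'$ be the corresponding sum for $w'$. Then
$$\mathbb E\big[1-\mathrm{Re}\,\chi(b(w-w'))\big]\le\tfrac12\mathbb E(\Phi-\Phi')^2=\mathrm{Var}\,\Phi\le n'\,\mathbb E_{y\in[U]}\phi(y)^2+O(n'^2\eta).$$
The last step holds because the summands are bounded and, by Lemma A.2(1), any two draws are within $2\eta$ of an independent uniform pair.

Use $\phi^2\le5(1-\cos\phi)$, average over $\chi$ and $\mathbf x$, and apply (5). This gives
$$\mathbb ED_{\mathbf x}(b(w-w'))=O(n's/n+1/N).$$
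Given $\mathbf x$, $W$ and $w'$, the laws of $b(u+w)$ and $b(u+w')$ are within total variation $\sqrt{2D_{\mathbf x}(b(w-w'))}$. Jensen's inequality finishes the proof. □

**The hard input.** Decrease $N$ to the largest value of the form $3t^{(\alpha+1)p+1}$ with $t$ an integer. Suppose that $S\le\beta t/p^3$ for a small constant $\beta$. In particular $t$ is large. Set $T:=t^p$ and $M:=4tT^{\alpha+1}$. The vector $f$ is the sum of these independent parts:

- $t$ uniform elephants $y_1,\dots,y_t$, each with frequency $T$;
- for $j=1,\dots,p+1$, the vector $u_j$ of a batch of size $n_j:=2t^{p+2-j}T^\alpha$.

The class has one model for each choice of $p+1$ lists. It predicts 1 on their union and $T$ elsewhere, so $d=O(p\log N)$.

With probability $1-O(1/N)$, all draws are distinct and no elephant lies in a chosen list. Call such an input *regular*. It respects the bounds $N$ and $M$, and some model has zero error on it. Present $f$ as in Lemma A.1, and fix a deterministic machine.

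**Each pass uncovers one batch.** Let $W_j$ denote batches $j+1,\dots,p+1$, with total vector $w_j$. We claim that $(\tau_j,W_j)$ is within total variation $j\gamma$ of a pair $(\tilde\tau_j,W_j)$ with independent components, where $\gamma=O(\sqrt{pS/t})$.

This is trivial for $j=0$. For the inductive step, fix a value of $\tau_{j-1}$ and its homomorphism $b$. Average the probabilities in Lemma A.1 over the elephants and the batches before $j$. The probability of each extension $\tau_j$ given $W_{j-1}$ then depends only on $b(u_j+w_j)$. Summing over extensions shows the same for the probability of $\tau_{j-1}$.

Consequently $\tau_j$ is produced from $(\tau_{j-1},b(u_j+w_j))$ by a randomized map with no other access to $W_{j-1}$. Define this map arbitrarily on inputs of probability zero, and make two replacements in its input:

1. Replace $\tau_{j-1}$ by $\tilde\tau_{j-1}$. This costs $(j-1)\gamma$ and makes $b$ independent of $W_{j-1}$.
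2. Replace $w_j$ by an independent copy. The size of $W_j$ is at most $2n_j/t$, so by Lemma A.3 this costs $\gamma$.

The output is now independent of $W_j$, which proves the claim.

**The last batch is confused with the elephants.** Clip the output $g$ to $[1,T]$, which cannot increase the error on a regular input. Write $g=1+(T-1)\psi$, and let $a$ be the expectation of the mean of $\psi$ over $[U]$. With $(x_i,\xi_i)$ ranging over the last batch, define
$$Y:=\frac1t\sum_i(1-\psi(y_i))+\frac2{n_{p+1}}\sum_i\xi_i\psi(x_i)\in[0,3].$$
By (4) applied to $\tau_p$, the first term has expectation at least $1-a-\sqrt{pS/t}$. By the claim and Lemma A.2(1), the second has expectation at least $a-3p\gamma-\eta$. For small $\beta$ we get $\mathbb EY\ge0.9$ for every machine, and hence for the randomized algorithm.

On a regular input, $L(g)\ge(T-1)tT^\alpha Y$. Success gives $L(g)\le M/20$, and so $Y\le1/4$. Thus $\mathbb EY\le1/4+3(1/10+O(1/N))<0.9$, a contradiction. □

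### A.4 One Pass: Proof of Theorem 5.2

Let $t:=\lfloor(N/3r)^{1/(\alpha+2)}\rfloor$, which is at least 5 for large $N$, and let $M:=4rt^{\alpha+2}$. The universe has $r$ groups of $t$ blocks. Each block has two halves, and each half is an interval of $100N^2$ elements.

In every block, a fair bit declares one half *dirty* and the other *clean*. The first part of the stream inserts $2t^{\alpha+1}$ independent uniform mice, once each, into every dirty half. The second part selects a uniform block in each group. It inserts $t$ independent uniform elephants, each of frequency $t$, into each half of that block. The two parts are independent.

With probability $0.99$ all draws are distinct, and then the bounds $N$ and $M$ hold. The class consists of the $(2t)^r\le2^d$ models that predict $t$ on one half in each group and 1 elsewhere. Choosing the clean halves of the selected blocks gives error $\Delta:=rt^{\alpha+1}(t-1)$.

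Fix a deterministic machine, clip its output to $[1,t]$, and write $g=1+(t-1)\psi$. Taking means within the selected blocks, let
$$Y:=\operatorname*{mean}_{\text{clean elephants}}(1-\psi)+\operatorname*{mean}_{\text{dirty elephants}}(1-\psi)+2\operatorname*{mean}_{\text{mice}}\psi\in[0,4].$$
When the draws are distinct, $L(g)\ge\Delta Y$.

Condition on the bits and selections. Each mean is over at least $rt$ independent draws. By (4) applied to the final state, replacing each draw by the average over its half changes the expectation by $O(\sqrt{S/(rt)})$. Writing $\bar\psi_{\rm dirty}$ and $\bar\psi_{\rm clean}$ for the averages over the selected halves, we get
$$\mathbb EY\ge2+\mathbb E[\bar\psi_{\rm dirty}-\bar\psi_{\rm clean}]-O\big(\sqrt{S/(rt)}\big).$$

Next apply (4) to the $rt$ bits and the state after the first part. On average, the bit of a selected block is within $\sqrt{S/(rt)}$ of being independent of that state and the second part, which together determine $\psi$. Hence $\mathbb EY\ge2-O(\sqrt{S/(rt)})$.

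With distinct draws, success gives $Y\le1+M/(20\Delta)\le5/4$. So $\mathbb EY\le5/4+4\cdot0.11<1.7$, and therefore $S=\Omega(rt)$. □

### A.5 Relative Error: Proof of Proposition 5.3

Take $N\ge8$ even and $T:=10N$. Alice and Bob hold $X,Y\subseteq[N/2]$, and deciding whether these sets intersect requires $\Omega(N)$ bits of communication [19]. Alice inserts $T$ copies of each element of $[N]\setminus X$. Bob inserts one copy of each element of $Y':=Y\cup\{N/2+1,\dots,N\}$. They relabel the elements by a public random permutation and insert them in order of the new labels. Call an element *low* if its estimate is below $T/2$.

Suppose the sets are disjoint. All nonzero frequencies are $T$ or $T+1$, so the constant $T$ has error at most $1/10$. Each low element of $Y'$ costs at least $1/2$, so a successful run has at most $N/8$ of them. By symmetry, each element of $Y'$ is low with probability at most $1/10+1/4$.

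Suppose instead that $x\in X\cap Y$. Then $f_x=1$. The constant 1 has error at most $N$, so success forces $|g(x)-1|\le1.05N$. Thus $x$ is low with probability at least $9/10$.

With $O(\log N)$ independent repetitions, Bob distinguishes the two cases by checking whether some element of $Y'$ is low in most runs. The total communication is $O(pS\log N)$, which gives the bound. □
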